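# Optimal Score Targets for Diffusion Samplers with Lipschitz Energies: The Query Exponent Is 2/27

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler trained without data has to compute its regression targets from the energy. Importance Weighted Score Matching (Wang et al., 2025) measures the error of these targets under the true noised marginal, and bounds it for energies with bounded gradient. We determine how far that guarantee can be improved by any estimator. Let $\Lambda$ be the gradient bound times the noise standard deviation. As $\Lambda\to\infty$, the optimal dimension-free number of energy and gradient queries per target, at small fixed or inverse-polynomial error, is $\exp((2/27+o(1))\Lambda^2)$. The same holds for estimating the numerator of the importance weight and for sampling the denoising posterior. A particle method attains this bound in every dimension, and a random field of wells gives the matching lower bound in dimensions $d\ge\Lambda^4$. In comparison, the estimator of Wang et al. needs exponent at least $1/2$ for vanishing error, and posterior sampling at a worst-case point is known to have exponent $1/8$. We also show that, at unit noise-prediction error, the score exponent rises to $1/8$ when the error is averaged over a worst-case noised replay buffer without importance weights.

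## 1 Introduction

Many problems in statistical physics, chemistry and Bayesian inference call for samples from a density $\pi\propto e^{-E}$ that is known only through its energy. Diffusion samplers learn the scores of the noised marginals $p_t$ and then reverse the noising process [4]. With no data available, the regression target at each training point must itself be estimated from energy evaluations.

The standard estimator [2] draws $L$ Gaussian points around the training point and averages their forces with Boltzmann weights. Wang et al. [1] combine it with importance weights, so that the loss is averaged under $p_t$, as the forward KL divergence requires. For energies with $\|\nabla E\|\le G$, their Propositions 2 and 3 bound the mean squared error of the targets under $p_t$ by a term $K_3/L$. The size of $K_3$ is left open, although it decides whether any feasible $L$ is useful.

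The relevant parameter is $\Lambda=G\sigma_t$, where $\sigma_t$ is the noise level. Vence-Nogueira [3] recently proved that sampling the denoising posterior at a worst-case point costs $\Theta(\Lambda e^{\Lambda^2/8})$ queries, uniformly in the dimension. Averaging forces over such samples gives the best dimension-free guarantee for score targets that we know of. The forward-KL objective, however, asks for accuracy only at points drawn from $p_t$. The hard instance of [3] is built around one prescribed point and does not settle this case.

In this work, we show that the forward-KL problem is exponentially easier, and we find its exact exponent. The upper bound rests on an inequality for the heat flow, which shows that a particle system can follow the reverse process using the raw energy as its only guide. The lower bound hides a large well near a typical point.

The table summarizes the results for the score, at unit noise-prediction error $\sigma_t^2\,\mathbb E\|\hat S-\nabla\log p_t\|^2\le1$. An exponent $\kappa$ means $e^{(\kappa+o(1))\Lambda^2}$ queries per point, in the worst case over energies and dimensions.

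| Estimator | Error measured | Exponent | Reference |
|---|---|---|---|
| $S_L$ of [1, 2] | under $p_t$ | at least $1/2$ | Proposition 4 |
| Best possible | under a worst-case noised buffer | $1/8$ | Proposition 3; upper bound from [3] |
| Best possible | under $p_t$ | $\mathbf{2/27}$ | Theorem 1 |

## 2 Background

**Problem Setup.** Let $\mathcal E_d(G)$ be the class of energies on $\mathbb R^d$ that are bounded below, have a Lipschitz gradient with $\|\nabla E\|\le G$, and satisfy $Z=\int e^{-E}<\infty$. These are the hypotheses of [1, Proposition 2]. As there, the Lipschitz constant of $\nabla E$ is unrestricted.

The variance-exploding diffusion has marginals $\pi*\mathcal N(0,\sigma_t^2I)$, where $\pi=e^{-E}/Z$. We fix a noise level and rescale space by $\sigma_t$. The noise then has unit variance and $E\in\mathcal E_d(\Lambda)$. From now on we index marginals by their variance, $p_\tau=\pi*\mathcal N(0,\tau I)$, so the marginal of interest is $p_1$.

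**Scores and Weights.** Write $\gamma_y=\mathcal N(y,I)$. The weight numerator, the denoising posterior and the score are

$$
N(y)=\int e^{-E}d\gamma_y=Zp_1(y),\qquad \mu_y=\frac{e^{-E}\gamma_y}{N(y)},
$$

$$
S(y)=\nabla\log p_1(y)=-\int\nabla E\,d\mu_y=\int(x-y)\,\mu_y(dx).\tag{1}
$$

The estimators used in [1] draw $x^{(1)},\dots,x^{(L)}$ independently from $\gamma_y$ and return

$$
N_L=\frac1L\sum_ie^{-E(x^{(i)})},\qquad S_L=-\frac{\sum_ie^{-E(x^{(i)})}\nabla E(x^{(i)})}{\sum_ie^{-E(x^{(i)})}}.\tag{2}
$$

Training points come from a noised buffer law $p_1^{\mathcal B}=p_0^{\mathcal B}*\mathcal N(0,I)$. The exact weight $p_1/p_1^{\mathcal B}$ turns an average under $p_1^{\mathcal B}$ into an average under $p_1$.

**Query Model.** An $L$-query estimator knows $d$ and $\Lambda$ and receives $y$. It evaluates $(E,\nabla E)$ at no more than $L$ points, chosen adaptively and possibly at random. We consider three tasks, with outputs $\hat S$, $\hat N$ and $\hat X$. Their errors $\mathrm{err}(y)$ are, respectively,

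$$
\frac{\mathbb E\|\hat S-S(y)\|^2}{\Lambda^2},\qquad \mathbb E\min\Big\{1,\Big|\frac{\hat N}{N(y)}-1\Big|\Big\},\qquad \mathrm{TV}\big(\mathrm{Law}(\hat X),\mu_y\big).
$$

The *risk* is $\mathbb E_{y\sim p_1}\mathrm{err}(y)$. Unit noise-prediction error corresponds to score risk $\Lambda^{-2}$.

**Notations.** The letters $c,C$ denote positive universal constants that may change between occurrences. The vector $\xi$ is standard Gaussian. The closed ball $B(x,\rho)$ has volume $\mathrm{vol}(\rho)$.

## 3 Methods

We first state the optimal cost (Section 3.1). We then give the inequality behind the upper bound (Section 3.2) and the estimator that uses it (Section 3.3).

### 3.1 The Optimal Cost under the Forward-KL Objective

For a given task, let $Q(\Lambda,\varepsilon)$ be the least $L$ such that, in every dimension $d$, some $L$-query estimator has risk at most $\varepsilon$ for all $E\in\mathcal E_d(\Lambda)$.

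**Theorem 1.** *There are universal constants $c,C,\varepsilon_0>0$ such that, for each of the three tasks, all $\Lambda\ge C$ and all $e^{-\Lambda^2}\le\varepsilon\le\varepsilon_0$,*

$$
\frac{2}{27}\Lambda^2+c\Lambda\sqrt{\log\frac1\varepsilon}-3\Lambda\ \le\ \log Q(\Lambda,\varepsilon)\ \le\ \frac{2}{27}\Lambda^2+C\Lambda\sqrt{\log\frac\Lambda\varepsilon}.
$$

*The lower bound holds in every dimension $d\ge\Lambda^4$.*

The proof is in Appendix B.5. When also $\varepsilon\le1/\Lambda$ and $\Lambda$ is large, the theorem gives the order of the second term as well:

$$
\log Q=\tfrac2{27}\Lambda^2+\Theta\big(\Lambda\sqrt{\log(1/\varepsilon)}\big).
$$

### 3.2 Covering the Reverse Path: Two References Suffice

Let $X_\tau=X_0+B_\tau$, where $X_0\sim\pi$ and $B$ is an independent Brownian motion. Given $X_1=y$, the reversed path is a Brownian motion from $y$, reweighted at noise level $\tau$ by $p_\tau(X_\tau)/p_1(y)$.

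The ideal guide $p_\tau$ is unknown, but two substitutes are available: the raw Boltzmann factor and a constant. The next proposition controls the better of the two (proof in Appendix B.1).

**Proposition 1.** *Let $E\in\mathcal E_d(\Lambda)$, $\tau\in[0,1]$ and $u>0$. Put $\Gamma_u=\exp\big(\frac2{27}\Lambda^2+2\Lambda\sqrt{2u}+u\big)$. Then*

$$
\mathbb P\Big(p_\tau(X_\tau)>\Gamma_u\max\{\pi(X_\tau),\,p_1(X_1)\}\Big)\le3e^{-u}.
$$

The constant comes from the monotonicity of Fisher information. Suppose that the Fisher information at level $\tau$ is $k^2$, with $k\ge\Lambda/2$. The logarithmic cost of using the Boltzmann factor is then at most $\tau k(\Lambda-k)/2$ on average, and that of using the constant is at most $(1-\tau)k^2/2$. The smaller of these is largest at $k=2\Lambda/3$ and $\tau=2/3$.

### 3.3 The Defensive Particle Estimator

We move $m$ weighted particles from $y$ in $n$ Gaussian steps of covariance $I/n$. Before each step we resample, selecting the particle with position $x^i$ and weight $w^i$ with probability

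$$
\alpha^i=\frac12\,\frac{w^i}{\sum_lw^l}+\frac12\,\frac{w^ie^{-E(x^i)}}{\sum_lw^le^{-E(x^l)}}.\tag{3}
$$

The weights are then corrected so that the particles still represent Brownian motion without bias. The two halves of (3) correspond to the two references in Proposition 1. Appendix A lists the full algorithm. For $n=1$ it reduces to (2).

**Proposition 2.** *Let $E\in\mathcal E_d(\Lambda)$, $u>0$, $n=\lceil\Lambda^2\rceil$ and $m\ge\Gamma_ue^{3u}$. Algorithm 1 makes $nm$ queries, and its risk on each of the three tasks is at most $96ne^{-u}$.*

The proof is in Appendix B.2.

**Practical Considerations.** One run returns the score, the weight numerator and a posterior sample. The queries form $n$ parallel rounds, and gradients are needed only in the last round. The algorithm does not need $Z$.

## 4 Related Works

The closest result is that of Vence-Nogueira [3], who finds the worst-case exponent $1/8$. That work runs a Markov chain on a mixture of a fixed Gaussian and its tilt, and proves optimality with one hidden cap. We use the same kind of mixture, but let the variance of the Gaussian grow from $0$ to $1$ and exploit the law of $y$.

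Defensive mixtures go back to Hesterberg [5]. Resampling with corrected weights and its martingale analysis are standard [6, 7]. Discarding paths with a large density ratio follows [8, 9], and particle methods are used for score estimation in [10]. Comparing energy change with entropy production, as we do for Proposition 1, is in the spirit of Otto and Villani [11].

Hiding a region from an oracle is the usual route to sampling lower bounds [3, 12]. Poisson configurations under additive noise also appear in coding theory [13]. Lower bounds for samplers that are given a score oracle [14] concern a different query model.

## 5 Hard Instances

In this section we show that no estimator improves on the exponent $2/27$, and that the estimator (2) falls well short of it. We then examine the role of the importance weights.

### 5.1 Results on Poisson Wells

Our hard energy is a flat plateau with wells at the points of a Poisson process. Each well has a flat floor of radius $d/k$ and walls of slope $\Lambda$. The depth is chosen so that a well can dominate $\mu_y$ while filling a tiny solid angle as seen from $y$. A parameter $r$ lets us make such points rarer and harder. Define

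$$
\kappa(r)=\frac{(2-r)^2(1+4r)}{54},
$$

which increases from $\kappa(0)=2/27$ to $\kappa(1/2)=1/8$.

**Proposition 3.** *Let $\Lambda\ge C$, $d\ge\Lambda^4$ and $0\le r\le\frac12-\frac1\Lambda$. Fix one of the three tasks and an estimator with $L\le\exp(\kappa(r)\Lambda^2-3\Lambda)$ queries.*

*(a) For some $E\in\mathcal E_d(\Lambda)$, the risk is at least $c(1-2r)e^{-r^2\Lambda^2/2}$.*

*(b) There is a density $p_0^{\mathcal B}$, depending only on $(\Lambda,d,r)$, such that for some $E\in\mathcal E_d(\Lambda)$,*

$$
p_0^{\mathcal B}\le Ce^{r^2\Lambda^2/2}\,\pi\qquad\text{and}\qquad \mathbb E_{y\sim p_1^{\mathcal B}}\,\mathrm{err}(y)\ge\frac{c(1-2r)}{\Lambda}.
$$

*Part (b) holds even if the estimator also receives the buffer point from which $y$ was generated.*

The proof is in Appendix B.3. At $r=0$, part (a) says that below $e^{2\Lambda^2/27-3\Lambda}$ queries, no score estimator beats the output $\hat S=0$ by more than a constant factor in worst-case risk.

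### 5.2 Results on a Single Well

The estimator (2) needs a much larger budget, even for a convex energy (proof in Appendix B.4).

**Proposition 4.** *Fix $\eta\in(0,1/3)$. For all sufficiently large $\Lambda$ and all $d\ge\Lambda^4$, there is a convex $E\in\mathcal E_d(\Lambda)$ on which $S_L$ has risk at least $\eta^2/25$ for every $L\le e^{(1-3\eta)\Lambda^2/2}$.*

### 5.3 Effects of Removing the Importance Weights

Without weights, as in [2], the error of the targets is averaged under $p_1^{\mathcal B}$. Take $r=\frac12-\Lambda^{-1/2}$ in Proposition 3(b). The error bound $c\Lambda^{-3/2}$ exceeds $\Lambda^{-2}$ for large $\Lambda$. Also $\kappa(r)=\frac18-O(1/\Lambda)$, because $\kappa'(1/2)=0$. Hence unit noise-prediction error under a worst-case buffer law needs $e^{\Lambda^2/8-O(\Lambda)}$ queries.

This exponent is attained. By [3, Theorem 1], for every $\Lambda$-Lipschitz energy and every $y$, an exact sample from $\mu_y$ costs at most $C(1+\Lambda)e^{\Lambda^2/8}$ queries in expectation. Average $-\nabla E$ over $\lceil2\Lambda^2\rceil$ such samples, and stop with output $0$ if the cost exceeds $2\Lambda^2$ times the bound on its mean. By (1) and Markov's inequality, the score error is at most $\Lambda^{-2}$ at every $y$.

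Thus, at this accuracy, the change of measure proposed in [1] lowers the optimal exponent from $1/8$ to $2/27$.

## 6 Conclusions and Limitations

For energies with bounded gradient, the dimension-free query exponent of forward-KL score targets is $2/27$. It is attained by adding rounds of defensive resampling to the estimator of [1, 2].

Our bounds concern the inner estimation problem at one noise level. They do not control the variance of the outer importance weights or the training of a network. The lower bounds use $d\ge\Lambda^4$ and allow a large Hessian, so lower dimension or further smoothness may reduce the cost. Finally, for buffers with $p_0^{\mathcal B}\le Ce^{r^2\Lambda^2/2}\pi$ and $0<r<1/2$, we prove $\kappa(r)$ only as a lower bound on the exponent. We do not know whether it is attained.

## A Algorithm

**Algorithm 1 (Defensive particle estimator).** The inputs are $y$, $n$ and $m$.

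1. Set $x_0^i=y$ and $w_0^i=1/m$ for $i=1,\dots,m$.
2. For $j=0,\dots,n-1$:
   - Compute $\alpha_j^i$ from $(x_j^i,w_j^i)_{i\le m}$ by (3). For $j=0$ these equal $1/m$ and need no query.
   - Independently for $l=1,\dots,m$, draw an index $i\sim\alpha_j$ and a fresh $\xi$. Set $x_{j+1}^l=x_j^i+\xi/\sqrt n$ and $w_{j+1}^l=w_j^i/(m\alpha_j^i)$.
3. Put $\hat N=\sum_iw_n^ie^{-E(x_n^i)}$ and $\hat\mu=\hat N^{-1}\sum_iw_n^ie^{-E(x_n^i)}\delta_{x_n^i}$.
4. Return $\hat N$, $\hat S=-\int\nabla E\,d\hat\mu$ and $\hat X\sim\hat\mu$.

## B Proof Collections

We use the following standard facts.

**(F1)** If $F$ is $K$-Lipschitz, then $\operatorname{Var}F(\xi)\le K^2$ and $\mathbb Ee^{\theta(F(\xi)-\mathbb EF(\xi))}\le e^{\theta^2K^2/2}$ for all real $\theta$. Hence $\mathbb P(F(\xi)>\mathbb EF(\xi)+K\sqrt{2u})\le e^{-u}$ [15].

**(F2)** Let $q_0$ be a bounded density with bounded support, and let $q_s=q_0*\mathcal N(0,sI)$. Put $H(s)=-\int q_s\log q_s$ and $J(s)=\int\|\nabla q_s\|^2/q_s$. For $s>0$ we have $H(s)\ge H(0)$ and $H'(s)=J(s)/2$, and $J$ is nonincreasing [16, 17].

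**(F3)** If $v$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb P(v_1\ge\theta)\le e^{-d\theta^2/2}$ for $0\le\theta<1$ [18].

**(F4)** If $b>d/\rho$, then
$$\int e^{-b(\|w\|-\rho)_+}dw\le\mathrm{vol}(\rho)\,\frac{b}{b-d/\rho}.$$
This follows from polar coordinates and $(1+s/\rho)^{d-1}\le e^{sd/\rho}$.

Also, each $\log p_\tau$ is $\Lambda$-Lipschitz, since convolution preserves the inequality $\pi(x+z)\le e^{\Lambda\|z\|}\pi(x)$.

### B.1 Proof of Proposition 1

The cases $\tau\in\{0,1\}$ are trivial. Fix $\tau\in(0,1)$ and put

$$
\kappa_0=\frac{2\Lambda^2}{27},\qquad Y_1=\log\frac{p_\tau(X_\tau)}{\pi(X_\tau)},\qquad Y_2=\log\frac{p_\tau(X_\tau)}{p_1(X_1)}.
$$

We must bound the upper tail of $\min\{Y_1,Y_2\}$.

*Step 1: an inequality for every set of starting points.* We claim that every bounded Borel set $A$ with $\pi(A)>0$ satisfies

$$
\min\big\{\mathbb E[Y_1\mid X_0\in A]+\log\pi(A),\ \ \mathbb E[Y_2\mid X_0\in A]\big\}\le\kappa_0.\tag{4}
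$$

Let $q_s$ be the density of $X_s$ given $X_0\in A$, with $H$ and $J$ as in (F2). Put

$$
K(s)=\mathrm{KL}(q_s\|\pi)=-H(s)+\int Eq_s+\log Z.
$$

All these terms are finite, because $A$ is bounded and $E$ is Lipschitz. Nonnegativity of KL and the data processing inequality give

$$
\mathbb E[Y_1\mid X_0\in A]=K(\tau)-\mathrm{KL}(q_\tau\|p_\tau)\le K(\tau),
$$

$$
\mathbb E[Y_2\mid X_0\in A]=H(1)-H(\tau)+\mathrm{KL}(q_1\|p_1)-\mathrm{KL}(q_\tau\|p_\tau)\le H(1)-H(\tau).
$$

By the heat equation, (F2) and Cauchy–Schwarz,

$$
K'(s)=-\tfrac12J(s)-\tfrac12\int\langle\nabla E,\nabla q_s\rangle\le\tfrac12\sqrt{J(s)}\,\big(\Lambda-\sqrt{J(s)}\big).
$$

Since $H(s)\ge H(0)$ and $\int Eq_s\to\int Eq_0$, we also have $\limsup_{s\downarrow0}K(s)\le K(0)=-\log\pi(A)$.

Let $k=\max\{\sqrt{J(\tau)},\Lambda/2\}$. The function $x(\Lambda-x)$ is maximal at $\Lambda/2$ and decreases afterwards, and $J$ is nonincreasing. Therefore $K'\le k(\Lambda-k)/2$ on $(0,\tau]$, and $J\le k^2$ on $[\tau,1]$. Integrating,

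$$
K(\tau)+\log\pi(A)\le\frac{\tau k(\Lambda-k)}2,\qquad H(1)-H(\tau)\le\frac{(1-\tau)k^2}2.
$$

If $k\ge\Lambda$, the first bound is nonpositive. Otherwise, use the first bound when $\tau\le k/\Lambda$ and the second when $\tau>k/\Lambda$. In both cases the result is at most $k^2(\Lambda-k)/(2\Lambda)\le\kappa_0$. This proves (4).

*Step 2: from sets to points.* Let $\bar Y_i(x)=\mathbb E[Y_i\mid X_0=x]$, and let

$$A_u=\{\bar Y_1>\kappa_0+u,\ \bar Y_2>\kappa_0\}.$$

Take a bounded $A\subseteq A_u$ of positive measure. The second entry in (4) exceeds $\kappa_0$, so the first does not. This forces $\pi(A)\le e^{-u}$. Exhausting $A_u$ by bounded sets gives $\pi(A_u)\le e^{-u}$.

*Step 3: concentration.* Given $X_0=x$, write $X_\tau=x+\sqrt\tau\,\xi$ and $X_1=X_\tau+\sqrt{1-\tau}\,\xi'$, with $\xi'$ an independent copy of $\xi$. Both $Y_i$ are $2\Lambda$-Lipschitz in $(\xi,\xi')$. By (F1), each exceeds $\bar Y_i(x)+2\Lambda\sqrt{2u}$ with probability at most $e^{-u}$. Outside these two events and $\{X_0\in A_u\}$, we have $\min\{Y_1,Y_2\}\le\log\Gamma_u$. ∎

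### B.2 Proof of Proposition 2

Adding a constant to $E$ changes none of the errors, so assume $e^{-E}=\pi$. Fix $y$. Let $\omega_0=y,\omega_1,\dots,\omega_n$ be a random walk with steps $\mathcal N(0,I/n)$, and put $\tau_j=1-j/n$. Then $\mathbb E[\pi(\omega_n)\mid\omega_{0:j}]=p_{\tau_j}(\omega_j)$.

Let $\mathbf x_j^i$ be the ancestral path of particle $i$ at step $j$, and let $\mathcal F_j$ be the history of the algorithm up to that step. The weight correction cancels the selection probability. Induction on $j$ therefore gives

$$
\mathbb E\sum_iw_j^i\,\Phi(\mathbf x_j^i)=\mathbb E\,\Phi(\omega_{0:j})\tag{5}
$$

for every integrable $\Phi$. In particular, $U_j=\sum_iw_j^i$ has mean $1$, and $V_j=\sum_iw_j^i\pi(x_j^i)$ has mean $p_{j/n}(y)$.

*Step 1: bad paths.* Call a path *good* if, for all $0\le j<n$,

$$
p_{\tau_j}(\omega_j)\le\Gamma_u\max\{\pi(\omega_j),p_1(y)\}.\tag{6}
$$

Put $\beta(y)=\mathbb E[\pi(\omega_n)\mathbf 1_{\rm bad}]/p_1(y)$. Draw $y\sim p_1$ and reweight the walk by $\pi(\omega_n)/p_1(y)$. By symmetry of the Gaussian kernel, the resulting path has the law of $(X_{\tau_j})_j$. Proposition 1 and a union bound give $\int\beta p_1\le3ne^{-u}$.

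*Step 2: variance on good paths.* Let $\chi$ be a scalar or vector function with $\|\chi\|\le1$. Define

$$
\Phi_j(\omega_{0:j})=\mathbb E[\mathbf 1_{\rm good}\,\pi(\omega_n)\chi(\omega_n)\mid\omega_{0:j}],\qquad \mathcal M_j=\sum_iw_j^i\,\Phi_j(\mathbf x_j^i).
$$

Then $(\mathcal M_j)$ is a martingale. We have $\|\Phi_{j+1}\|\le p_{\tau_{j+1}}(\omega_{j+1})$, and $\Phi_{j+1}=0$ unless (6) holds at step $j$. By (F1) and Jensen's inequality,

$$
\mathbb E\,p_{\tau_{j+1}}(x+\xi/\sqrt n)^2\le e^{2\Lambda^2/n}p_{\tau_j}(x)^2\le e^2p_{\tau_j}(x)^2.
$$

By (3), $w_j^i/\alpha_j^i\le2\min\{U_j,V_j/\pi(x_j^i)\}$. So every particle satisfying (6) at step $j$ obeys

$$
\frac{w_j^i}{\alpha_j^i}\,p_{\tau_j}(x_j^i)\le2\Gamma_u\big(p_1(y)U_j+V_j\big).
$$

Given $\mathcal F_j$, the $m$ offspring are independent and identically distributed. Consequently

$$
\begin{aligned}
\mathbb E\big[\|\mathcal M_{j+1}-\mathcal M_j\|^2\mid\mathcal F_j\big]
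&\le\frac{e^2}m\sum_{i\text{ satisfying (6)}}\frac{(w_j^i)^2}{\alpha_j^i}\,p_{\tau_j}(x_j^i)^2\\
&\le\frac{2e^2\Gamma_u}{m}\big(p_1(y)U_j+V_j\big)\sum_iw_j^i\,p_{\tau_j}(x_j^i).
\end{aligned}
$$

The last sum has mean $p_1(y)$ by (5). Let $j^*$ be the first $j<n$ with $U_j+V_j/p_1(y)>e^u$, and let $j^*=n$ if there is none. Orthogonality of martingale increments gives

$$
\mathbb E\|\mathcal M_{j^*}-\mathcal M_0\|^2\le\frac{2e^2n\Gamma_ue^u}{m}\,p_1(y)^2\le16ne^{-2u}p_1(y)^2.
$$

By Markov's inequality, $\mathbb P(j^*<n)\le e^{-u}\sum_{j<n}\big(1+p_{j/n}(y)/p_1(y)\big)$.

*Step 3: the three errors.* Put

$$
\Delta(\chi)=\Big\|\frac1{p_1(y)}\sum_iw_n^i\pi(x_n^i)\chi(x_n^i)-\int\chi\,d\mu_y\Big\|.
$$

By (5), bad paths contribute at most $\beta(y)$ in expected norm to each of the two terms. Hence

$$
\mathbb E\min\{1,\Delta(\chi)\}\le\delta(y):=2\beta(y)+e^{-u}\sum_{j<n}\Big(1+\frac{p_{j/n}(y)}{p_1(y)}\Big)+4\sqrt n\,e^{-u}.
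$$

Each $p_{j/n}$ integrates to one, so $\int\delta p_1\le12ne^{-u}$.

The weight error is $\mathbb E\min\{1,\Delta(1)\}\le\delta(y)$. Since $\|\int\chi\,d\hat\mu\|\le1$, we also have

$$
\Big\|\int\chi\,d\hat\mu-\int\chi\,d\mu_y\Big\|\le\Delta(\chi)+\Delta(1).\tag{7}
$$

For an indicator $\chi$, the left side of (7) is at most $1$, so the total variation error is at most $2\delta(y)$. For $\chi=-\nabla E/\Lambda$ it is at most $2$, so its square is at most $4\min\{1,\Delta(\chi)\}+4\min\{1,\Delta(1)\}$. The score error is therefore at most $8\delta(y)$. Averaging over $y\sim p_1$ completes the proof. ∎

### B.3 Proof of Proposition 3

*Step 1: the instance.* Let $C_0\ge1$ be a universal constant, fixed in Step 3, and assume that $\Lambda$ is large in terms of $C_0$. Set

$$
k=\frac{(2-r)\Lambda}3,\qquad a=r\Lambda,\qquad M=k+a,\qquad h=\frac{M^2}2+\log(C_0\Lambda),
$$

$$
R=\frac dk,\qquad R'=R+\frac{h+1}\Lambda,\qquad D=R+M-\frac k2,\qquad \nu=\frac{1-2r}{6C_0\Lambda}.
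$$

Then $\Lambda/2\le k\le2\Lambda/3$ and $\Lambda-M=(1-2r)\Lambda/3$. Direct computation gives

$$
g:=M-\frac k2-\frac{M^2}{2\Lambda}=\frac{(2-r)(1+4r)\Lambda}{18}\ge\frac\Lambda9,\qquad kg=\kappa(r)\Lambda^2,\qquad D-R'\ge g-1.\tag{8}
$$

Let $T=dD$, $\Omega=B(0,T)$ and $\Omega_0=B(0,T-D)$. Define the well profile $\phi(w)=\big(h-\Lambda(\|w\|-R)_+\big)_+$. For a finite set $\Xi\subset\Omega$, put

$$
F_\Xi(x)=\max_{z\in\Xi}\phi(x-z)-\Lambda(\|x\|-T-D)_+,
$$

where an empty maximum is $0$. The two terms have disjoint supports, so $F_\Xi$ is $\Lambda$-Lipschitz.

Let $E_\Xi=-F_\Xi*\zeta$, where $\zeta$ is a smooth probability density supported in $B(0,1/\Lambda)$. Then $E_\Xi\in\mathcal E_d(\Lambda)$ and $|E_\Xi+F_\Xi|\le1$. Adding a center $z$ can only lower the energy, and it changes $(E,\nabla E)$ only inside $B(z,R')$. A subscript $\Xi$ marks the quantities defined by $E_\Xi$.

We draw $\Xi$ as a Poisson process on $\Omega$ with intensity $\lambda=\nu/\mathrm{vol}(D)$. From $\log(1+x)\ge x-x^2/2$ and $d\ge\Lambda^4$, we get $d\log(D/R)\ge kM-k^2/2-1/2$. Hence

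$$
\lambda e^h\,\mathrm{vol}(R)\le2\nu C_0\Lambda\,e^{a^2/2}=\frac{1-2r}3\,e^{a^2/2}.\tag{9}
$$

Since $e^{\phi(w)}-1\le e^{h-\Lambda(\|w\|-R)_+}$, (F4) and (9) give $\lambda\int(e^\phi-1)\le e^{a^2/2}$. Moreover,

$$
e^{F_\Xi(x)}\le e^{F_\emptyset(x)}+\sum_{z\in\Xi}\big(e^{\phi(x-z)}-1\big).\tag{10}
$$

Call $\Xi$ *sparse* if it has at most $5\lambda|\Omega|$ points. We have $\mathrm{vol}(T+D)\le9|\Omega_0|$. So (F4) and (10) show that every sparse $\Xi$ satisfies

$$
c|\Omega_0|\le Z_\emptyset\le C|\Omega_0|,\qquad Z_\Xi\le Ce^{a^2/2}|\Omega_0|.\tag{11}
$$

For $y\in\Omega_0$, we also have $N_\Xi(y)\ge N_\emptyset(y)\ge e^{-1}\mathbb P(\|\xi\|\le D)\ge1/4$.

*Step 2: distant wells contribute little.* Fix $y\in\Omega_0$. Put $\Xi'=\Xi\setminus B(y,D)$ and $N'=N_{\Xi'}(y)$. For any $w$,

$$
\mathbb E\|w+\xi\|\le\sqrt{\|w\|^2+d}\le R+(\|w\|-R)_++k/2.
$$

Because $D-R-k/2=a$, (F1) with $\theta=a$ gives

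$$
\mathbb P(\|w+\xi\|>D)\le e^{-a^2/2+a(\|w\|-R)_+}.
$$

Take expectations in (10) and substitute $w=z-y-\xi$. Then (F4) with $b=\Lambda-a$, together with (9), yields

$$
\mathbb EN'\le e\Big(1+\lambda\int\big(e^{\phi(w)}-1\big)\,\mathbb P(\|w+\xi\|>D)\,dw\Big)\le e\Big(1+\frac{1-2r}3\cdot\frac{\Lambda-a}{\Lambda-M}\Big)\le2e.
$$

Call $\Xi'$ *quiet* if $N'\le22$ and $\Xi'$ has at most $4\lambda|\Omega|$ points. By Markov's inequality, this event has probability at least $1/2$. It is independent of $\Xi\cap B(y,D)$. Since $\lambda|\Omega|\ge\nu d^d\ge1$, a quiet $\Xi'$ together with at most one further point is sparse.

*Step 3: one nearby well dominates.* Fix a quiet $\Xi'$. Let $\Xi=\Xi'\cup\{z\}$, where $z=y+(D-t)v$, $t\in[0,1]$ and $\|v\|=1$.

We have $\sqrt{R^2-d}\ge R-k/2-k^3/(2d)\ge R-k/2-1/\Lambda$. So $y+\xi\in B(z,R)$ whenever both of the following hold:

- the component of $\xi$ orthogonal to $v$ has squared norm at most $d$;
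- $\langle\xi,v\rangle\in[M-t+1/\Lambda,\ M-t+2/\Lambda]$.

These events are independent. Their probabilities are at least $c$ and $c\Lambda^{-1}e^{-M^2/2+Mt}$, with $c$ independent of $C_0$. We can thus fix $C_0$ so that

$$
N:=N_\Xi(y)\ge e^{h-1}\gamma_y(B(z,R))\ge cC_0e^{Mt}\ge500\,e^{kt}.\tag{12}
$$

The function $e^{-E_\Xi}-e^{-E_{\Xi'}}$ is nonnegative and supported in $B(z,R')$. On that ball, (8) gives $\langle x-y,v\rangle\ge g-2\ge\Lambda/10$. Using (1) and $\|S_{\Xi'}(y)\|\le\Lambda$, we obtain

$$
\langle S_\Xi(y),v\rangle\ge\frac{-\Lambda N'+(N-N')\Lambda/10}{N}\ge\frac\Lambda{20},\qquad \mu_y(B(z,R'))\ge1-\frac{N'}N\ge\frac9{10}.\tag{13}
$$

*Step 4: the nearby well is hard to find.* Let $v$ be uniform on the sphere, and put $\rho=D-t$. The point $y$ lies outside $B(z,R')$. A point $x$ at distance $s>0$ from $y$ lies in that ball only if

$$
\frac{\langle x-y,v\rangle}{s}\ge\frac{s^2+\rho^2-R'^2}{2s\rho}\ge\frac{\sqrt{\rho^2-R'^2}}\rho.
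$$

Use (F3), (8) and $(R/D)^2\ge1-2/\Lambda^2$. For every fixed $x$, this has probability at most

$$
\exp\Big(-\frac{d(\rho^2-R'^2)}{2\rho^2}\Big)\le\exp\Big(-k(g-2)\frac{R^2}{D^2}\Big)\le e^{-\kappa(r)\Lambda^2+2\Lambda}.
$$

Fix the estimator's random bits and run it on $E_{\Xi'}$. Its queries and its output do not depend on $v$. For the sampling task, count the output as one more query. By a union bound, all queries miss $B(z,R')$ with probability at least $3/4$ over $v$. In that case the run on $E_\Xi$ is identical.

*Step 5: the error at $y$.* Let $\mathcal A$ be the event that $B(y,D)$ contains at most one center. We claim that, for quiet $\Xi'$,

$$
\mathbb E[\mathbf 1_{\mathcal A}\,\mathrm{err}(y)\mid\Xi']\ge c\nu,\qquad \mathbb E[\mathbf 1_{\mathcal A}\,N_\Xi(y)\,\mathrm{err}(y)\mid\Xi']\ge c\nu\Lambda.\tag{14}
$$

The event that $B(y,D)$ contains exactly one center, at distance $D-t$, has density

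$$
e^{-\nu}\nu\,\frac dD\Big(1-\frac tD\Big)^{d-1}\ge c\nu ke^{-kt},\qquad t\in[0,1].
$$

Given $t$, the direction $v$ is uniform. In view of (12), integrating over $t$ proves (14) whenever the error averaged over $v$ is at least $c$ for each $t$. We treat the tasks in turn.

- *Score.* The output $\hat S'$ on $E_{\Xi'}$ satisfies $\langle\hat S',v\rangle\le0$ with probability at least $1/2$. With probability at least $1/4$, this holds and the two runs agree. By (13), the normalized squared error is then at least $1/400$.
- *Sampling.* The output on $E_\Xi$ lies in $B(z,R')$ with probability at most $1/4$. By (13), the averaged total variation error is at least $9/10-1/4$.
- *Weight.* We prove (14) conditionally on the random bits. Let $\hat N'$ be the output on $E_{\Xi'}$. If $\hat N'<44$, then by (12) the relative error is at least $1/2$ whenever the runs agree. If $\hat N'\ge44$, use instead the event that $B(y,D)$ contains no center, which has probability $e^{-\nu}\ge1/2$. On it $N_\Xi(y)\in[1/4,22]$ and the truncated error equals $1$. This gives (14) because $\nu\Lambda\le1$.

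*Step 6: averaging over $y$.* By (11), (14) and Step 2,

$$
\mathbb E_\Xi\Big[\mathbf 1_{\rm sparse}\int_{\Omega_0}\frac{N_\Xi(y)}{Z_\Xi}\,\mathrm{err}(y)\,dy\Big]\ge c\nu\Lambda e^{-a^2/2}.
$$

Some $\Xi$ therefore satisfies (a).

For (b), take $p_0^{\mathcal B}=e^{-E_\emptyset}/Z_\emptyset$. For sparse $\Xi$, (11) gives $p_0^{\mathcal B}\le(Z_\Xi/Z_\emptyset)\pi_\Xi\le Ce^{a^2/2}\pi_\Xi$. On $\Omega_0$ we have $p_1^{\mathcal B}=N_\emptyset/Z_\emptyset\ge c/|\Omega_0|$. The first bound in (14) then yields a sparse $\Xi$ whose average error is at least $c\nu$. The conditional law of the buffer point given $y$ does not depend on $\Xi$, so the estimator could have generated that point itself. ∎

**Remark (pretraining).** Part (a) survives any number $P$ of extra queries made before $y$ is seen, provided $P$ is fixed before the energy. The proof works for every $T\ge dD$, and only queries in $B(y,2D)$ can reach the nearby well. Modify the estimator to stop and output $0$ just before any preliminary query in $B(y,2D)$. The lower bound applies to the modified estimator. Its risk exceeds the original risk by at most $P\,\mathrm{vol}(2D)\sup\pi\le P\,\mathrm{vol}(2D)\,e^{h+2}/|\Omega_0|$, which tends to $0$ as $T\to\infty$.

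### B.4 Proof of Proposition 4

Let $k=(1-\eta)\Lambda$ and $R=d/k$. Take $E(x)=\psi(\|x\|)$, where $\psi(0)=0$ and $\psi'(s)=\Lambda\min\{1,\Lambda(s-R)_+\}$. This energy is convex and belongs to $\mathcal E_d(\Lambda)$.

*The true score is short.* We have $E\ge\Lambda(\|x\|-R)_+-1/2$. By (F4), the integral of $e^{-E}$ outside $B(0,R)$ is at most $2\,\mathrm{vol}(R)(1-\eta)/\eta$. Hence $\pi(B(0,R))\ge\eta/2$. The gradient vanishes on that ball, so (1) and Jensen's inequality give

$$
\mathbb E_{p_1}\|S\|^2\le\mathbb E_\pi\|\nabla E\|^2\le(1-\eta/2)\Lambda^2\le(1-\eta/4)^2\Lambda^2.\tag{15}
$$

*The estimate is long.* Suppose that $\|x\|\ge\rho$ with $\rho\in[R-1,R+\Lambda]$. The variance bound in (F1) and $R\ge\Lambda^3$ give

$$
\mathbb E\|x+\xi\|\ge\sqrt{\rho^2+d-1}\ge\rho+k/2-1.\tag{16}
$$

Also $\pi(\|x\|<R-1)\le(1-1/R)^d\le e^{-k}$. By (16) and (F1), a point $y\sim p_1$ therefore has $\|y\|\ge R+k/2-2-\sqrt\Lambda$ with probability $1-o(1)$. For such $y$, (16) and (F1) give

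$$
\mathbb P(\|y+\xi\|<R+1)\le e^{-(k-4-\sqrt\Lambda)^2/2},\qquad \mathbb P(\|\xi\|>2\sqrt d)\le e^{-d/2}.
$$

Both bounds are $o(1/L)$, because $(1-\eta)^2>1-3\eta$. So with probability $1-o(1)$, none of the $L$ samples falls in either event.

Each sampled gradient then equals $\Lambda(y+\xi)/\|y+\xi\|$. This lies within $2\Lambda\|\xi\|/\|y\|\le4\Lambda k/\sqrt d\le4$ of $\Lambda y/\|y\|$. Since $-S_L$ is a convex combination of these gradients, $\|S_L\|\ge\Lambda-4$.

Thus $\mathbb E\|S_L\|^2\ge(1-o(1))\Lambda^2$. By (15) and the triangle inequality in $L^2$, the risk is at least $(\eta/4-o(1))^2$, which exceeds $\eta^2/25$ for large $\Lambda$. ∎

### B.5 Proof of Theorem 1

*Upper bound.* Apply Proposition 2 with $u=\log(96n/\varepsilon)$ and $m=\lceil\Gamma_ue^{3u}\rceil$. This gives

$$
\log Q\le\tfrac2{27}\Lambda^2+2\Lambda\sqrt{2u}+4u+\log(2n).
$$

In the stated range, $\log(2n)\le u\le C\log(\Lambda/\varepsilon)$ and $u\le C\Lambda^2$. The last three terms are therefore at most $C\Lambda\sqrt{\log(\Lambda/\varepsilon)}$.

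*Lower bound.* Apply Proposition 3(a) with $r=\sqrt{\log(1/\varepsilon)}/(4\Lambda)\le1/4$. The resulting risk is at least $c\,\varepsilon^{1/32}$, which exceeds $\varepsilon$ when $\varepsilon_0$ is small. Hence $\log Q\ge\kappa(r)\Lambda^2-3\Lambda$. For $r\le1/4$,

$$
\kappa(r)=\frac{4+12r-15r^2+4r^3}{54}\ge\frac2{27}+\frac r7,
$$

which gives the claimed bound. ∎
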